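\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prob}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bG}{\bm{G}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Nonconvex Convergence Bound for\\
Stochastic Gradient Descent using Armijo Line Search}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
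\begin{minipage}{0.92\textwidth}
{\bf Abstract:}
Tsukada and Iiduka bounded the expected squared gradient norm of stochastic gradient descent (SGD) with an Armijo line search by $C_1/K+C_2/b$, where $K$ is the number of steps and $b$ is the batch size. We give a shorter proof. It compares the random learning rate with its fixed upper bound by completing one square. The error is affine in the reciprocal of the learning rate, so linearity of expectation finishes the estimate, with no case distinction and no use of Jensen's inequality. This proves their main bound, part (ii) of their theorem, with constants that are at least as good. Part (i), on small learning rates, is false as printed, and we give a counterexample. Our argument proves its printed constants under the sampling and parameter hypotheses of part (ii). Without those hypotheses, we prove it with a corrected variance term.
\end{minipage}
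\end{center}

\section{Introduction}
\subsection{Background}
Training a neural network means minimizing an average $f=\frac1n\sum_{i=1}^n f_i$ of nonconvex losses, and SGD is the basic method for doing so. With a constant learning rate its analysis is brief: apply the descent lemma, take expectations, and sum \citep{ghadimi}. Vaswani et al.\ \citep{vaswani19} chose the learning rate $\alpha_k$ by an Armijo line search \citep{armijo} on the current mini-batch. Then $\alpha_k$ is correlated with the stochastic gradient and cannot be taken out of the expectation.

Tsukada and Iiduka \citep[Theorem 3.1]{ti} analyzed this method when the gradient variance is at most $\sigma^2$ and $\alpha_k\le\oa$. Let $c$ be the Armijo parameter, $\delta$ the backtracking factor, and $L_n$ and $L$ the mean and the maximum of the smoothness constants of the $f_i$. Put
\begin{align}\label{rates}
\ua:=\frac{2\delta(1-c)}{L},\qquad \ta:=\frac{2\delta(1-c)}{L_n},\qquad \kappa:=4\delta(1-c)=2L_n\ta .
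\end{align}
Their theorem states that, for all $K\ge1$,
\begin{align}\label{main}
\min_{0\le k<K}\E\big[\|\nabla f(\bt_k)\|^2\big]\le
\underbrace{\frac{2(f(\bt_0)-f_*)}{\Delta}}_{C_1}\frac1K+
\underbrace{\frac{L_n\oa^2\sigma^2}{\Delta}}_{C_2}\frac1b ,
\end{align}
where
\begin{enumerate}
\item[(i)] $\Delta=\Delta_{\rm i}:=(2-L_n\oa)\ua$ if $\oa\le 1/L_n$;
\item[(ii)] $\Delta=\Delta_{\rm ii}:=\ta-(L_n\oa-1)\oa$ if $\oa>1/L_n$, sampling is uniform, and $\kappa>1$.
\end{enumerate}
They write $\kappa>1$ as $\delta\in(\frac14,1)$ and $c\in(0,1-\frac1{4\delta})$. Part (ii) is the bound announced in their introduction and used for their critical batch size. All our comments concern the arXiv text of \citep{ti}; we have not compared it with the journal version.

\subsection{Motivation}
The proof in \citep{ti}, which is the only one we know, splits the inner product in the descent lemma into three squared norms. Each has a random coefficient that is bounded separately. The sign of $L_n\oa-1$ then forces two cases, and the second needs a lower bound on the mean of $\alpha_k$, obtained from Jensen's inequality.

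Related nonconvex bounds are known for the Armijo rule under strong growth \citep[Theorem 3]{vaswani19}, for the stochastic Polyak step size \citep[Theorem 3.8]{loizou}, and for both rules with momentum \citep{zhang}. They use a worst-case lower bound on the learning rate, which depends on $L$, whereas part (ii) depends only on $L_n$. Our aim is a proof of (\ref{main}) that adds as little as possible to the argument for a constant learning rate.

\subsection{Contribution}
\subsubsection{Convergence analysis by one comparison}
Let $q(\alpha)$ be twice the bound that the descent lemma gives for the change in $f$ under learning rate $\alpha$. Completing a square shows that, for every mini-batch,
\begin{align*}
q(\alpha_k)\le q(\oa)+\Big(\frac{\oa}{\alpha_k}-1\Big)\frac{\|\nabla f(\bt_k)\|^2}{2L_n}.
\end{align*}
The first term on the right has a constant learning rate, and the second contains no stochastic gradient, so the correlation has disappeared. Backtracking bounds $1/\alpha_k$ by a multiple of the smoothness constant of the mini-batch, whose mean is $L_n$. Taking expectations and summing gives Theorem \ref{thm:1}. Table \ref{table:1} compares the two proofs.

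\begin{table}[ht]
\centering
\caption{Differences between the proofs. Both also use the descent lemma, the backtracking estimate, and a telescoping sum.}
\label{table:1}
\begin{tabular}{lll}
\toprule
 & Proof in \citep{ti} & Present proof\\
\midrule
Correlation & polarization, three estimates & one completed square\\
Sign of $L_n\oa-1$ & two separate arguments & one argument\\
Learning rate & $\E[\alpha_k]$, by Jensen's inequality & $\E[1/\alpha_k]$, by linearity\\
Denominator in (ii) & $\Delta_{\rm ii}$ & $\Delta_{\rm ii}+(1-\frac1\kappa)(\oa-\ta)$\\
\bottomrule
\end{tabular}
\end{table}

Comparing an adaptive learning rate with one that does not depend on the current sample is a known device; see Ward, Wu, and Bottou \citep{ward} for AdaGrad and Orvieto and Xiao \citep{ngn} for Gauss--Newton step sizes. The backtracking estimate is standard \citep[Lemma 1]{galli}, and averaging the smoothness constant over the mini-batch is taken from \citep{ti}. What we add is the comparison displayed above.

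\subsubsection{Range of validity of the bound}
Part (ii) is proved in full, under two conditions that its proof in \citep{ti} also uses but its statement omits: $\Delta_{\rm ii}>0$, and $\alpha_k/\delta$ violates the Armijo condition. Neither can be dropped.

Part (i) cannot be proved as printed, because it is false (Proposition \ref{prop:counter}). Theorem \ref{thm:1} gives its printed constants when sampling is uniform and $\kappa\ge1$. Proposition \ref{prop:small} gives a corrected bound under its original hypotheses.

\section{Mathematical Preliminaries}
\subsection{Definitions}
Write $[n]:=\{1,\ldots,n\}$. A differentiable function $h\colon\R^d\to\R$ is $M$--smooth ($M>0$) if $\nabla h$ is $M$--Lipschitz for the Euclidean norm. The only result we quote is the descent lemma \citep[Lemma 5.7]{beck}: such a function satisfies
\begin{align*}
h(\bm y)\le h(\bm x)+\langle\nabla h(\bm x),\bm y-\bm x\rangle+\frac M2\|\bm y-\bm x\|^2\qquad(\bm x,\bm y\in\R^d).
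\end{align*}

\subsection{Assumptions and problem}
\begin{prob}\label{prob:1}
Given $L_i$--smooth functions $f_i\colon\R^d\to\R$ with $f_i\ge f_{i,*}$ $(i\in[n])$, minimize $f:=\frac1n\sum_i f_i$.
\end{prob}

Put $f_*:=\frac1n\sum_i f_{i,*}$ and $L:=\max_iL_i$. As in \citep{ti}, the symbol $L_n$ is reserved for the mean of the $L_i$. Then $f\ge f_*$, and $f$ is $L_n$--smooth by the triangle inequality. Let $\E_k$ denote expectation conditional on all samples drawn before step $k$.

\begin{assumption}\label{assum:1}
At step $k$, the batch $B_k$ consists of $b$ independent copies $\xi_{k,1},\ldots,\xi_{k,b}$ of a random index $\xi\in[n]$, drawn independently of the past. At the current iterate $\bt_k$,
\begin{align*}
\E_k[\nabla f_\xi(\bt_k)]=\nabla f(\bt_k),\qquad
\E_k\big[\|\nabla f_\xi(\bt_k)-\nabla f(\bt_k)\|^2\big]\le\sigma^2 .
\end{align*}
\end{assumption}

Sampling is \emph{uniform} if $\xi$ is uniform on $[n]$. The batch loss $f_{B_k}:=\frac1b\sum_jf_{\xi_{k,j}}$ is $L_{B_k}$--smooth, where $L_{B_k}:=\frac1b\sum_jL_{\xi_{k,j}}$. Write $\bg_k:=\nabla f(\bt_k)$ and $\bG_k:=\nabla f_{B_k}(\bt_k)$. Since variances of independent samples add,
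\begin{align}\label{moments}
\E_k[\bG_k]=\bg_k,\qquad
\E_k\big[\|\bG_k\|^2\big]-\|\bg_k\|^2=\E_k\big[\|\bG_k-\bg_k\|^2\big]\le\frac{\sigma^2}{b}.
\end{align}

\subsection{Stochastic gradient descent using Armijo line search}
Fix $c,\delta\in(0,1)$, $\gamma>1$, $\alpha_{-1}>0$, and $\bt_0\in\R^d$. The method of \citep[Algorithms 1 and 2]{ti} is
\begin{align}\label{sgd}
\bt_{k+1}:=\bt_k-\alpha_k\bG_k,
\end{align}
where $\alpha_k$ is the first of the numbers $\alpha=\delta^j\gamma^{b/n}\alpha_{k-1}$ $(j=1,2,\ldots)$ to satisfy the Armijo condition
\begin{align}\label{armijo}
f_{B_k}(\bt_k-\alpha\bG_k)\le f_{B_k}(\bt_k)-c\alpha\|\bG_k\|^2 .
\end{align}

\begin{assumption}\label{assum:2}
There is a constant $\oa$ such that, at every step, $0<\alpha_k\le\oa$ and $\alpha=\alpha_k/\delta$ violates (\ref{armijo}).
\end{assumption}

The second requirement is how \citep{ti} uses the hypothesis that $\alpha_k$ is computed by backtracking; it is the starting point of the proof of Lemma 2.4(ii) there. We state it explicitly because it is not automatic when the first trial is accepted. Its only role is to give the next lemma, proved in Appendix \ref{a1}.

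\begin{lemma}\label{lem:1}
Under Assumptions \ref{assum:1} and \ref{assum:2} with uniform sampling, $\E_k[1/\alpha_k]\le1/\ta$. In particular, $\ta\le\oa$.
\end{lemma}

\section{Analysis of SGD using Armijo Line Search}
\subsection{Convergence analysis}
Appendix \ref{a2} contains the proof of the main result.

\begin{theorem}[Bound on the full gradient]\label{thm:1}
Apply {\em(\ref{sgd})} to Problem \ref{prob:1} under Assumptions \ref{assum:1} and \ref{assum:2} with uniform sampling. Then {\em(\ref{main})} holds for all $K\ge1$ and every $\Delta$ with
\begin{align*}
0<\Delta\le D:=(2-L_n\oa)\oa-\frac{\oa-\ta}{\kappa}.
\end{align*}
If $\kappa\ge1$, this includes
\begin{enumerate}
\item[{\em(i)}] $\Delta=\Delta_{\rm i}$, whenever $\oa\le1/L_n$;
\item[{\em(ii)}] $\Delta=\Delta_{\rm ii}$, whenever $\Delta_{\rm ii}>0$.
\end{enumerate}
\end{theorem}

Positivity is needed in (ii), since a negative denominator makes the right side of (\ref{main}) negative whenever $f(\bt_0)>f_*$. It appears as the condition $\oa<\hat\alpha$ in \citep[Appendix A.2]{ti}. The choice $\Delta=D$ strictly improves (ii) when $\kappa>1$ and $\oa>\ta$. For example, $\delta=0.9$, $c=0.2$, and $\oa=1.8/L_n$ give $\Delta_{\rm ii}=0$ but $D=0.235/L_n$.

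\subsection{Limits of the bound}
The following examples, given in Appendix \ref{a3}, explain the hypotheses of Theorem \ref{thm:1}. Nothing in this subsection is used in its proof.

\begin{proposition}[Counterexamples]\label{prop:counter}
There are instances of Problem \ref{prob:1} satisfying Assumption \ref{assum:1}, with uniform sampling and $\alpha_k\in[\ua,\oa]$, of each of the following kinds.
\begin{enumerate}
\item[{\em(i)}] Assumption \ref{assum:2} holds and $\oa\le1/L_n$, but $\kappa<1$ and {\em(\ref{main})} fails for $\Delta=\Delta_{\rm i}$.
\item[{\em(ii)}] We have $\oa>1/L_n$, $\kappa>1$, and $\Delta_{\rm ii}>0$, but Assumption \ref{assum:2} fails and so does {\em(\ref{main})} for $\Delta=\Delta_{\rm ii}$.
\end{enumerate}
\end{proposition}

The proof of part (i) in \citep{ti} equates the variance coefficient $(L_n\oa-1)\ua+\oa$ with $L_n\oa^2$, although it is larger by $(1-L_n\oa)(\oa-\ua)$. Keeping the larger coefficient repairs the statement. Appendix \ref{a4} gives a direct proof.

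\begin{proposition}[Corrected form of part (i)]\label{prop:small}
Apply {\em(\ref{sgd})} to Problem \ref{prob:1} under Assumption \ref{assum:1}, with any $c,\delta\in(0,1)$, and suppose that $\ua\le\alpha_k\le\oa\le1/L_n$. Then, for all $K\ge1$,
\begin{align*}
\min_{0\le k<K}\E\big[\|\nabla f(\bt_k)\|^2\big]\le
\frac{2(f(\bt_0)-f_*)}{\Delta_{\rm i}K}+\frac{\{(L_n\oa-1)\ua+\oa\}\sigma^2}{\Delta_{\rm i}b}.
\end{align*}
\end{proposition}

\subsection{Number of steps and critical batch size}
The conclusions about the batch size in \citep[Theorems 3.2 and 3.3]{ti} depend only on the form $C_1/K+C_2/b$ of the bound, so they survive the correction (Appendix \ref{a5}).

\begin{corollary}\label{cor:1}
Let $C_1,C_2>0$ be the coefficients of $1/K$ and $1/b$ in Theorem \ref{thm:1} or Proposition \ref{prop:small}, let $\epsilon>0$, and let $b>C_2/\epsilon^2$. Then $\min_{0\le k<K}\E[\|\nabla f(\bt_k)\|^2]\le\epsilon^2$ once
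\begin{align*}
K\ge K(b):=\frac{C_1b}{\epsilon^2b-C_2}.
\end{align*}
As a function of real $b$, $K(b)$ is decreasing and convex. The stochastic first-order oracle complexity $N(b):=bK(b)$ is convex and is smallest at $b^\star=2C_2/\epsilon^2$.
\end{corollary}

\section{Conclusion}
One completed square reduces the analysis of SGD with an Armijo line search to that of SGD with the constant learning rate $\oa$. Besides this upper bound, the proof needs only the mean of $1/\alpha_k$. It recovers and sharpens the main bound of Tsukada and Iiduka. It also proves their bound for small learning rates, which fails in general, when sampling is uniform and $4\delta(1-c)\ge1$.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:1}}\label{a1}
Put $\beta:=\alpha_k/\delta$. Assumption \ref{assum:2} and the descent lemma give
\begin{align*}
-c\beta\|\bG_k\|^2<f_{B_k}(\bt_k-\beta\bG_k)-f_{B_k}(\bt_k)\le\Big(\frac{L_{B_k}\beta}{2}-1\Big)\beta\|\bG_k\|^2 .
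\end{align*}
Hence $\bG_k\ne\bm0$ and $1/\alpha_k<L_{B_k}/(2\delta(1-c))$. Uniform sampling gives $\E_k[L_{B_k}]=L_n$, so $1/\oa\le\E_k[1/\alpha_k]\le1/\ta$. \qed

\subsection{Proof of Theorem \ref{thm:1}}\label{a2}
Let $q(\alpha):=L_n\alpha^2\|\bG_k\|^2-2\alpha\langle\bg_k,\bG_k\rangle$, so that $2(f(\bt_{k+1})-f(\bt_k))\le q(\alpha_k)$ by the descent lemma. From $\alpha_k\le\oa$ and $\|\bg_k-2L_n\alpha_k\bG_k\|^2\ge0$,
\begin{align*}
q(\alpha_k)-q(\oa)
&=(\oa-\alpha_k)\big(2\langle\bg_k,\bG_k\rangle-L_n(\oa+\alpha_k)\|\bG_k\|^2\big)\\
&\le(\oa-\alpha_k)\big(2\langle\bg_k,\bG_k\rangle-2L_n\alpha_k\|\bG_k\|^2\big)
\le\Big(\frac{\oa}{\alpha_k}-1\Big)\frac{\|\bg_k\|^2}{2L_n}.
\end{align*}
Take $\E_k$, using (\ref{moments}) for $q(\oa)$ and Lemma \ref{lem:1} for $1/\alpha_k$. Since $2L_n\ta=\kappa$,
\begin{align*}
2\,\E_k[f(\bt_{k+1})-f(\bt_k)]
&\le-(2-L_n\oa)\oa\|\bg_k\|^2+\frac{L_n\oa^2\sigma^2}{b}+\frac{\oa-\ta}{2L_n\ta}\|\bg_k\|^2\\
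&=-D\|\bg_k\|^2+\frac{L_n\oa^2\sigma^2}{b}.
\end{align*}
Taking total expectations, summing, and using $f\ge f_*$ gives
\begin{align}\label{sum}
D\sum_{k=0}^{K-1}\E\big[\|\bg_k\|^2\big]\le2(f(\bt_0)-f_*)+\frac{KL_n\oa^2\sigma^2}{b}.
\end{align}
A minimum is at most an average, so (\ref{main}) holds for $0<\Delta\le D$.

Finally, $\ua\le\ta\le\oa$. For $\kappa\ge1$ we therefore have
\begin{align*}
D\ge(2-L_n\oa)\oa-(\oa-\ta)=\ta+(1-L_n\oa)\oa=\Delta_{\rm ii},
\end{align*}
and this is at least $\ua+(1-L_n\oa)\ua=\Delta_{\rm i}>0$ when $L_n\oa\le1$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{a3}
In both examples $d=b=1$, sampling is uniform, and $f_{i,*}=0$.

(i) We use the known fact that learning rates fitted to the current sample bias SGD on quadratics of unequal curvature \citep{vaswani22,orvieto22}. Let
\begin{align*}
n=2,\qquad f_1(\theta)=\tfrac12(\theta-1)^2,\qquad f_2(\theta)=(\theta+1)^2,\qquad\theta_0=0 .
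\end{align*}
Put $h=0.01$, $c=1-h/2$, $\delta=\frac12$, $\gamma=16$, and $\alpha_{-1}=\oa=h$. Then $L_n=\frac32$, $L=2$, $\ua=h/4$, and $\kappa=h$.

The function $f_i$ has curvature $i$, so for $|\theta_k|<1$ it satisfies (\ref{armijo}) exactly when $\alpha\le h/i$. If $\alpha_{k-1}\in\{h,h/2\}$, the first trial is $2h$ or $h$, and halving stops at $\alpha_k=h/i$. By induction, Assumption \ref{assum:2} holds, $|\theta_k|<1$, and
\begin{align*}
\theta_{k+1}=(1-h)\theta_k\pm h
\end{align*}
with equally likely signs. Thus $\E[\theta_k]=0$. As $f'(\theta)=(3\theta+1)/2$, we get $\E[f'(\theta_k)^2]\ge\frac14$ for every $k$.

On the other hand, $|f_i'(\theta_k)-f'(\theta_k)|=|\theta_k+3|/2\le2$, so we may take $\sigma^2=4$. With $\Delta=\Delta_{\rm i}$,
\begin{align*}
C_2=\frac{24h}{2-3h/2}<\frac18 .
\end{align*}
Hence (\ref{main}) fails for all large $K$.

(ii) Let $n=999$, $f_1(\theta)=\frac12\theta^2+\frac n2\min\{\theta,0\}^2$, and $f_i(\theta)=\frac12\theta^2$ for $i\ge2$. Then $L=1000$ and $L_n=2$. Take $\delta=\frac34$, $c=\frac13$, and $\oa=\frac34$, so that $\kappa=2$, $\ua=10^{-3}$, $\ta=\frac12$, and $\Delta_{\rm ii}=\frac18$. Let $\gamma=\delta^{-n}$, $\alpha_{-1}=\ua$, and $\theta_0=1$.

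All losses equal $\frac12\theta^2$ for $\theta>0$. At each step the first trial is $\ua$, and it is accepted; $\ua/\delta$ also satisfies (\ref{armijo}). Thus $\theta_k=0.999^k$, and we may take $\sigma=0$. For $K=16$, the left side of (\ref{main}) is $0.999^{30}\ge0.97$, while the right side is $\frac12$. \qed

\subsection{Proof of Proposition \ref{prop:small}}\label{a4}
Let $q$ be as in Appendix \ref{a2}, and put $\varphi:=L_n\oa\|\bG_k\|^2-2\langle\bg_k,\bG_k\rangle$. Since $L_n\oa\le1$, we have $\varphi\le\|\bG_k-\bg_k\|^2$. Hence
\begin{align*}
2(f(\bt_{k+1})-f(\bt_k))\le q(\alpha_k)\le\alpha_k\varphi\le\ua\varphi+(\oa-\ua)\|\bG_k-\bg_k\|^2 .
\end{align*}
By (\ref{moments}), the conditional mean of the right side is at most
\begin{align*}
-\Delta_{\rm i}\|\bg_k\|^2+\{(L_n\oa-1)\ua+\oa\}\frac{\sigma^2}{b}.
\end{align*}
Sum as in (\ref{sum}) and divide by $\Delta_{\rm i}K$. \qed

\subsection{Proof of Corollary \ref{cor:1}}\label{a5}
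The inequality $C_1/K+C_2/b\le\epsilon^2$ is equivalent to $K\ge K(b)$. In terms of $u:=\epsilon^2b-C_2>0$,
\begin{align*}
K(b)=\frac{C_1}{\epsilon^2}\Big(1+\frac{C_2}{u}\Big),\qquad
N(b)=\frac{C_1}{\epsilon^4}\Big(u+2C_2+\frac{C_2^2}{u}\Big).
\end{align*}
Both are convex in $u$, which is an increasing affine function of $b$. The first is decreasing, and the second is smallest at $u=C_2$, that is, at $b=2C_2/\epsilon^2$. \qed

\end{document}
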